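\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cav}{\operatorname{cav}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bG}{\mathbf{\Gamma}}
\begin{document}

\title{The Worst-case Discretization Exponent of Infinite-message Function Computation in Collocated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinite-message minimum sum-rate for computing a function of independent sources in a collocated network can be evaluated by an iterative algorithm of Ma and Ishwar, once the pmfs of each source are restricted to a finite grid. The error caused by this restriction is determined up to logarithmic factors, in the worst case over functions and networks. For a source with $d+1$ letters and the best grid of $K$ points, it is $K^{-2/(2d-1)}$. The lower bound uses a function and a network that depend on $K$, and it holds for every grid of that size and every number of iterations. For $d\ge2$ it is polynomially larger than the known cost $K^{-2/d}$ of quantizing one message. The upper bound is attained by an explicit grid that works for all functions. An example shows that the uniform grid does not attain it.
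\end{abstract}

\section{Introduction}

In this paper, we ask how accurately the infinite-message minimum sum-rate of a collocated network can be evaluated on a finite grid. The network has $m$ nodes that observe independent discrete memoryless sources and broadcast in turn. Every node hears every message, and a sink must recover a samplewise function of the sources from the messages alone. The least sum-rate, with no limit on the number of messages, is denoted by $R_{sum,\infty}$.

Ma and Ishwar \cite{MI10} characterized $R_{sum,\infty}$ through a least majorant that is concave in each marginal pmf. They derived an algorithm that takes concave envelopes in one marginal at a time. To run it, one replaces the simplex of each marginal by a finite grid. The grid determines the cost of an iteration, but its effect on the answer was examined only numerically, for the minimum of three Bernoulli sources. Every iteration introduces a rounding error and the number of iterations is unbounded, so the question is how far these errors accumulate.

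Our main result answers this question in the worst case over functions and networks. Up to logarithmic factors, the best grid of $K$ points for a source with $d+1$ letters has error $K^{-2/(2d-1)}$. A ternary source, for instance, needs about $\varepsilon^{-3/2}$ points to guarantee accuracy $\varepsilon$, although $\varepsilon^{-1}$ points suffice for a single message. The hard instance depends on $K$ and has many nodes; we do not claim this rate for one fixed function. The matching grid depends only on $K$ and $d$, and its error does not depend on the rest of the network.

The finite-message problem was characterized in \cite{MIG09}, and the two-terminal infinite-message limit was studied in \cite{MI09}. Convergence in the number of messages was analyzed for the AND function in \cite{BGPW}. For general two-party functions, Braverman and Schneider \cite{BS} discretized protocols to prove computability, with $(N/\varepsilon)^{O(N)}$ rounds for a table of size $N$. For one message, replacing a channel with $d+1$ inputs by a more informative channel with $K$ outputs costs $\Theta(K^{-2/d})$ in the worst case \cite{KT,OT}. Grids for one-dimensional marginals appear in work on separately convex hulls \cite{MP} and fractional query algorithms \cite{Gross}. We know of no earlier matching bounds on the grid size for general alphabets and unlimited interaction.

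Several of our tools are borrowed. Sending signals ahead of their use and disclosing improbable letters are ideas from \cite{BS}. We also use smoothing of Bellman inequalities \cite{Krylov}, Poisson summation for discrete Gaussians \cite{MR}, Lindeberg's replacement method, and the logarithmic cost of an OR of rare bits \cite{MIG09,BO}.

Sec.~\ref{sec:problem} defines the discretized problem and recalls earlier results. Sec.~\ref{sec:main} states the main result and proves the lower bound. Sec.~\ref{sec:grid} constructs the grid, proves the upper bound, and treats the uniform grid as an example.

\section{Discretized Computation in Collocated Networks}\label{sec:problem}

\subsection{Problem formulation}

Node-$j$ observes $X_j\sim p_j$, where $p_j$ lies in the simplex $\mathcal P_j$ of pmfs on a finite alphabet. The sources are independent, and the sink wants $f(X^m)$. Logarithms are natural, $h_2$ is the binary entropy, and $\mathbf e_x$ is the point mass at $x$. We need only the single-letter form of the coding problem.

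\begin{definition}
A \emph{protocol} for $f$ is a finite sequence $U^t$ of finitely valued messages with $H(f(X^m)|U^t)=0$. Each message is generated by one node, possibly at random, from its source and the earlier messages. The \emph{rate} is $I(X^m;U^t)$.
\end{definition}

Null messages are allowed, so a cyclic schedule can simulate any order of speakers.

\begin{remark}\label{rem:product}
The probability of a transcript is a product of one factor per node. We use the following consequences throughout.
(i) Given any transcript prefix, the sources are independent. The posterior of $X_j$ is a martingale, and it is unaffected by conditioning on other sources or changing their pmfs.
(ii) The rate is the sum of the information revealed about the individual nodes.
(iii) Conditioned on sources outside a set of nodes, a protocol acts as a protocol on that set. The outside messages are then noise, which any node of the set can generate.
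(iv) With one message, a node can replace its posterior $p$ by any finitely valued random pmf with mean $p$.
\end{remark}

\begin{definition}
A \emph{grid} for node-$j$ is a finite set $\Gamma_j\subset\mathcal P_j$ containing the point masses. We also allow $\Gamma_j=\mathcal P_j$, and then call the node \emph{exact}. For a source pmf in $\bG=\prod_j\Gamma_j$, let $R^{\bG}$ be the infimum of the rates of protocols whose posteriors always lie in $\bG$.
\end{definition}

\subsection{Characterization of $R^{\bG}$}

Let $\cav_\Gamma F(p)$ be the supremum of $\E F(P)$ over finitely valued $P\in\Gamma$ with mean $p$. We omit $\Gamma$ when it is the whole simplex, and call $F$ \emph{concave on} $\Gamma$ if $\cav_\Gamma F=F$ there. Let $\rho_0=H(X^m)$ if $f(X^m)$ is almost surely constant, and $\rho_0=-\infty$ otherwise. The algorithm of \cite{MI10} starts from $\rho_0$ on $\bG$ and applies the operators $\cav_{\Gamma_j}$ cyclically.

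\begin{fact}[\cite{MIG09,MI10}]\label{fact:least}
If all nodes are exact, then $R^{\bG}=R_{sum,\infty}$. In general, the iterates increase to $\rho^{\bG}:=H(X^m)-R^{\bG}$. This is the least real function on $\bG$ that majorizes $\rho_0$ and is concave on $\Gamma_j$ in its $j$-th argument for every $j$.
\end{fact}

The proof of \cite[Theorem~1]{MI10} is written for exact nodes and applies unchanged to grids. Conditioning on the first message gives the recursion, and every separately concave majorant is a supermartingale along a protocol. Thus $R^{\bG}-R_{sum,\infty}$ is the error that remains after infinitely many iterations.

\begin{remark}
Let node-$1$ be exact and write $\rho(p)$ for $\rho^{\bG}$ as a function of $p_1=p$. A protocol for $p$ is valid for any pmf with the same or smaller support, and mutual information is concave in the input pmf. Hence $\rho-H$ is convex, and
\begin{equation}\label{eq:semi}
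\E\rho(P)\ge\rho(p)-[H(p)-\E H(P)]\qquad\text{whenever }\E P=p.
\end{equation}
\end{remark}

\section{Characterization of the Worst-case Error}\label{sec:main}

\subsection{Main result}

Below, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and let $K$ be sufficiently large.

(i) There are a network of independent sources, with $X_1$ uniform on $d+1$ letters, and a function $f$, such that
\[
R^{\bG}-R_{sum,\infty}\ \ge\ c\,K^{-2/(2d-1)}(\ln K)^{-6}
\]
for every $\bG$ that contains the source pmf and has $|\Gamma_1|\le K$. The other nodes may be exact.

(ii) There is a grid $\Gamma$ of at most $K$ pmfs on $d+1$ letters with the following property. Take any network of independent sources in which $X_1$ has this alphabet, any $f$, and any $\Gamma_2,\ldots,\Gamma_m$. Replacing $\Gamma_1=\mathcal P_1$ by a grid containing $\Gamma$ increases $R^{\bG}$, at every point of the new $\bG$, by at most
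\[
C\,K^{-2/(2d-1)}(\ln K)^{4}.
\]
\end{theorem}

In (i), the grid may be chosen with knowledge of $f$. In (ii), any pmf of interest may be added to the grid. Applying (ii) to one node at a time bounds the error of the fully discretized algorithm by the sum of $m$ such terms.

The exponent has a geometric explanation. A function can force the posterior of $X_1$ to take about $\delta^{-2}$ steps of length $\delta$ along a slowly turning direction. To keep the total error near $\delta^2$, each step must be accurate to $\delta^2$ in the $d-1$ transverse directions. This requires about $\delta^{-1}\delta^{-2(d-1)}$ points. We first show that function computation can imitate sequential decision problems, and then construct a decision problem that forces such a walk.

For the rest of this section, write $X=X_1$ and $\Gamma=\Gamma_1$. All other nodes are exact, since restricting them can only increase $R^{\bG}$. An \emph{instance} consists of a function and the pmfs of the other sources. Its rates with node-$1$ exact and restricted are $R(p)$ and $R^\Gamma(p)$.

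\subsection{Embedding sequential decision problems}

\begin{definition}
A \emph{sequential problem} consists of independent finitely valued variables $\omega_1,\ldots,\omega_T$, rewards $r_i(p;\omega^i)$, and weights $c_i(\omega^i)>0$, such that $r_i-c_iH$ is continuous and convex in $p$. A \emph{strategy} from $p$ is a finitely valued sequence of pmfs $P_0=p,P_1,\ldots,P_T$ such that $\omega_i$ is independent of $(\omega^{i-1},P^{i-1})$ and $\E[P_i|\omega^i,P^{i-1}]=P_{i-1}$. Let $S(p)$ be the supremum of $\E\sum_i r_i(P_i;\omega^i)$ over strategies, and $S^\Gamma(p)$ the supremum over strategies that stay in $\Gamma$.
\end{definition}

\begin{lemma}\label{lem:embed}
For every sequential problem and $\varepsilon>0$, there is an instance such that, for all grids $\Gamma$ and all $p\in\Gamma$,
\[
R^\Gamma(p)-R(p)\ \ge\ \frac{S(p)-S^\Gamma(p)}{\E\sum_i c_i}-\varepsilon .
\]
\end{lemma}

In the proof, the network commits to a decision by certifying that a group of rare bits is zero. We need to know that such a certificate cannot be obtained at a discount.

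\begin{lemma}\label{lem:rare}
Fix $\lambda>0$. Let $B=(B_1,\ldots,B_n)$ be iid $\mathrm{Ber}(\beta)$, where $\beta\le1/2$ and $nh_2(\beta)=\lambda$. Suppose the bits are independent given $U$, and put $Q_l=\Pr(B_l=1|U)$. Let $\mathcal C$ be an event determined by $U$ on which every $Q_l\le\beta^2$. Then $H(B|U)\le\lambda\Pr(\mathcal C^c)+o(1)$ as $n\to\infty$, uniformly in $U$ and $\mathcal C$.
\end{lemma}

\begin{IEEEproof}
We have $n\beta\sim\lambda/\ln n$. Put $\theta=(\ln n)^{-3}$ and $\Xi=(n\beta)^{-1}\sum_lQ_l1\{Q_l\le\theta\}$. Use $h_2(q)\le q\ln(1/\beta)+\beta$ for $q\le\theta$, and $h_2(q)\le q\ln(e/\theta)$ for $q>\theta$. This gives
\[
H(B|U)\le\lambda\,\E\Xi+n\beta\ln(e^2/\theta)=\lambda\,\E\Xi+o(1).
\]
Let $s=(\ln n)^2$ and $\kappa=sn\beta$, so that $s\theta\to0$ and $\kappa\to\infty$. Conditional independence gives $\E\prod_l(1+sQ_l)=(1+s\beta)^n\le e^\kappa$. Since $\ln(1+sq)\ge sq/(1+s\theta)$ for $q\le\theta$, the variable $\Xi'=\Xi/(1+s\theta)-1$ satisfies $\E e^{\kappa\Xi'}\le1$. Hence $\E(\Xi')_+\le1/\kappa$. On $\mathcal C$ we have $\Xi\le\beta$. Therefore $\E\Xi\le\beta+(1+s\theta)(\Pr(\mathcal C^c)+1/\kappa)$.
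\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:embed}]
For an instance, put $V=H-R$ and $V^\Gamma=H-R^\Gamma$, where $H=H(p)$. Call a pair $(F,(F^\Gamma)_\Gamma)$ \emph{realizable} if, for every $\varepsilon>0$, some instance and some linear function $\ell$ satisfy
\[
V+\ell\ge F-\varepsilon,\qquad V^\Gamma+\ell\le F^\Gamma+\varepsilon\quad\text{for all }\Gamma.
\]
We claim that
\begin{itemize}
\item[(a)] $(H,H)$ is realizable;
\item[(b)] convex combinations of realizable pairs are realizable;
\item[(c)] if $(F,F^\Gamma)$ is realizable and $\phi$ is continuous and convex, then $(\cav(\phi+F),\cav_\Gamma(\phi+F^\Gamma))$ is realizable.
\end{itemize}
These imply the lemma. The values satisfy $S_{i-1}=\E_{\omega_i}\cav(r_i+S_i)$ with $S_T=0$, and likewise on $\Gamma$. By backward induction, for $i<T$ the pair $(S_i,S_i^\Gamma)$ divided by $\E[\sum_{l>i}c_l|\omega^i]$ is realizable. Take $i=0$.

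A constant function proves (a). For (b), add a node whose source $W$ has the desired weights as its pmf, and let the output be $(W,f_W(X,Y_W))$, with separate nodes for each $Y_w$. Revealing $W$ first achieves $H(W)+\E R_W$. Conditioning on $W$ shows that the restricted rate is at least $H(W)+\E R^\Gamma_W$.

For (c), we may approximate $\phi$ uniformly and add a constant. So assume $\phi(p)=\max_{a\in\mathcal A}\langle\phi_a,p\rangle$, with $2\le|\mathcal A|<\infty$ and all $\phi_a(x)>0$. Let $f_0(X,Y)$ be an instance with functionals $R_0,V_0,R_0^\Gamma,V_0^\Gamma$. It suffices to realize $(\cav(\phi+V_0),\cav_\Gamma(\phi+V_0^\Gamma))$.

\emph{Construction.} Besides $X$, take the following independent sources.
\begin{itemize}
\item For each $a\in\mathcal A$, a group $B^a$ of $n$ bits as in Lemma~\ref{lem:rare}, held by $n$ different nodes.
\item An address $J$, uniform on $\{1,\ldots,M\}$ and held by one node.
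\item For each $k\le M$, a copy $Y_k$ of $Y$ on its own nodes, and a node with source $Z_k$. Each $Z_k$ has the law of a variable $Z$ that equals $(a,x)$ with probability $\phi_a(x)/\lambda$ and equals $*$ otherwise.
\end{itemize}
An \emph{alarm} occurs if $B^a\ne0$ for all $a$. Its probability is $\pi\le n\beta$. On an alarm, the output is a special symbol. Otherwise it is $(J,Z_J,f_0(X,Y_J))$, followed by $B^a$ if $Z_J=(a,X)$. Put
\[
\ell(p)=\lambda+(1-\pi)\ln M+H(Z)+\sum_a\langle\phi_a,p\rangle .
\]
In what follows, $o(1)$ vanishes, uniformly in $p$, $\Gamma$ and the protocol, as $M\to\infty$, then $\zeta\to0$, then $n\to\infty$, then $\lambda\to\infty$. The parameter $\zeta$ enters only in the converse.

\emph{Achievability.} Node-$1$ moves its posterior to any $P$ with mean $p$. Let $A$ maximize $\langle\phi_a,P\rangle$. Group $A$ reveals its bits. If they are not all zero, all groups do so, at an expected cost of at most $n\beta|\mathcal A|\lambda$. If there is no alarm, the nodes reveal $J$ and $Z_J$ and run a nearly optimal protocol for $f_0(X,Y_J)$. If $Z_J=(a,x)$, they also reveal $X$, and then $B^a$ if $X=x$. Revealing $X$ costs $o(1)$, and the last step costs at most $\E\sum_{a\ne A}\phi_a(X)$. The rate is therefore at most
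\[
H(p)+\ell(p)-\E[\phi(P)+V_0(P)]+o(1).
\]

\emph{Converse.} Consider a protocol of rate $I$ in which the posteriors $P_i$ of $X$ stay in $\Gamma$. We must show that
\begin{equation}\label{eq:goal}
I\ge H(p)+\ell(p)-\cav_\Gamma(\phi+V_0^\Gamma)(p)-o(1).
\end{equation}
This is immediate if $I\ge\ell(p)+R_0^\Gamma(p)$. So assume $I\le(1-\pi)\ln M+C_0$, where $C_0$ does not depend on $M,\zeta,n,p$ or $\Gamma$.

Let $\pi_i$ be the posterior probability of an alarm after $i$ messages. Let $D_i$ be the divergence of the posterior of $(J,(Y_k,Z_k)_k)$ from its prior. Let $\tau$ be the first time with $\pi_i\le\zeta$, or the last time $t$ if there is none. At the end, $\pi_t\in\{0,1\}$, and $J$ is known if $\pi_t=0$. Thus $I\ge\E D_t\ge(1-\pi)\ln M+\E\pi_tD_t$. Now $\pi_i$ is a martingale, $D_i$ is a submartingale, and no message changes both. Hence
\[
C_0\ge\E\pi_tD_t=\sum_i\E[\pi_{i-1}(D_i-D_{i-1})]\ge\zeta\,\E D_\tau .
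\]

Call $k$ \emph{fresh} if, at time $\tau$, the posterior of $(Y_k,Z_k)$ is pointwise at least $1-\zeta$ times its prior. By Pinsker's inequality, every other index contributes at least some $\kappa>0$ to $D_\tau$, with $\kappa$ independent of $M$. By data processing, the posterior of $J$ gives a set of $s$ indices mass at most $(D_\tau+\ln2)/\ln(M/s)$. Since $D_\tau\le\sqrt{\ln M}$ with probability tending to one, $\Pr(J\text{ is fresh})\to1$ as $M\to\infty$.

We now count the information revealed. Information about $J$ is at least $(1-\pi)\ln M$. Information about $X$ up to time $\tau$ is $H(p)-\E H(P_\tau)$.

Next, condition on $U^\tau$, $J$ and the bits, with no alarm and $J$ fresh. The remaining messages determine $Z_J$ and $f_0(X,Y_J)$. By Remark~\ref{rem:product} and concavity in the input pmf, they reveal at least $(1-\zeta)(H(Z)+R_0^\Gamma(P_\tau))$ about $(X,Y_J,Z_J)$. On average this contributes at least $H(Z)+\E R_0^\Gamma(P_\tau)-o(1)$.

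It remains to count the bits. If $\pi_\tau\le\zeta$, choose a group $A$ whose posterior probability of being nonzero is at most $\zeta^{1/|\mathcal A|}\le\beta^2$. Otherwise set $A=*$; this has probability at most $\pi$. Fix $a$, let $\chi_i$ be the posterior entropy of $B^a$ at time $i$, and let $\mathcal D=\{Z_J=(a,X)\}$. On $\mathcal D$ we have $\chi_t=0$ unless there is an alarm. So $\E\chi_t1_{\mathcal D}\le\pi H(B^a|B^a\ne0)\le n\beta\lambda$. Therefore
\begin{align*}
H(B^a|U^t)&\le\E\chi_\tau1_{\mathcal D^c}+o(1)\\
&\le\E[\chi_\tau(1-\phi_a(X)/\lambda)]+o(1)\\
&\le\E[(\lambda-\phi_a(X))1\{A\ne a\}]+o(1).
\end{align*}
The first line holds because $\chi_i$ remains a supermartingale given $\mathcal D^c$. The second uses freshness and $\chi_\tau\le n$. The third is Lemma~\ref{lem:rare}, applied given each value of $X$. Summing over $a$, the information about the bits is at least
\[
\lambda+\E\sum_{a\ne A}\phi_a(X)-o(1)\ \ge\ \lambda+\sum_a\langle\phi_a,p\rangle-\E\phi(P_\tau)-o(1).
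\]
The contributions add up to $H(p)+\ell(p)-\E[\phi(P_\tau)+V_0^\Gamma(P_\tau)]-o(1)$. Since $P_\tau\in\Gamma$ has mean $p$, this proves (\ref{eq:goal}).
\end{IEEEproof}

\subsection{A walk that no small grid can follow}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Let $T$ be large, $\eta=c'/\ln T$ and $\delta^2=c''\eta^3/T$, with small constants $c',c''$. Identify the simplex isometrically with a subset of $\mathbb R\times\mathbb R^{d-1}$, with the uniform pmf at the origin. It contains the ball of radius $1/(d+1)$. Write its points as $p=(\delta x,\delta y/\sqrt T)$. For $d=1$, the variables $y$ and $\vartheta$ below are absent.

\emph{Step 1: the problem.} Let $\omega_i$ be uniform on $\{\pm1\}^{d-1}$ and $\vartheta_i=\omega_1+\cdots+\omega_i$. For a strategy $(x_i,y_i)$ from the origin, put
\[
s_i=x_i-x_{i-1},\qquad e_i=y_i-y_{i-1}-\vartheta_is_i,\qquad \gamma_i=\dist(x_i,i+2\mathbb Z).
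\]
Let $\bar\E$ denote expectation combined with averaging over $1\le i\le T$, and define the cost
\[
\mathsf C=\bar\E\,[\gamma_i^2+\eta^2s_i^2+|e_i|^2].
\]
The martingale $y_i-\vartheta_ix_i$ has increments $e_i-\omega_ix_{i-1}$, whose two terms are orthogonal. Hence $-\delta^2\mathsf C$ is the expected total of the rewards
\begin{align*}
r_i&=\tfrac{\delta^2}{T}\left[(d-1)x^2-\dist(x,i+2\mathbb Z)^2\right]\quad(i<T),\\
r_T&=-\tfrac{\delta^2}{T}\left[\dist(x,T+2\mathbb Z)^2+\eta^2x^2+|y-\vartheta_Tx|^2\right].
\end{align*}
Both $x^2-\dist(x,i+2\mathbb Z)^2$ and $-H(p)-|p|^2/2$ are convex. So the weights $c_i=2/T$ for $i<T$ and $c_T=2+(4+2|\vartheta_T|^2)/T$ are admissible, and $\E\sum_ic_i\le2d+4$.

\emph{Step 2: an exact strategy.} Take independent fair signs $s_i=\pm1$ and $e_i=0$, and stop moving once $|p|\ge1/(2d+2)$. Each step has length at most $C\delta\sqrt T$, so the walk stays in the simplex. Since $\E|P_T|^2\le dT\delta^2$, it stops with probability at most $CT\delta^2$. As $\gamma_i\le1$ always, $\mathsf C\le\eta^2+\eta^3/2$ for small $c''$.

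We will show that any $\Gamma$-valued strategy with $\mathsf C\le\eta^2+\eta^3$ requires
\begin{equation}\label{eq:count}
|\Gamma|\ge c\,T^{(2d-1)/2}.
\end{equation}
Taking $T=\lceil CK^{2/(2d-1)}\rceil$ then gives $S-S^\Gamma\ge\delta^2\eta^3/2\ge c/(T\ln^6T)$ whenever $|\Gamma|\le K$. Lemma~\ref{lem:embed} will complete the proof.

\emph{Step 3: low cost forces nearly ideal steps.} Such a strategy has $\bar\E\gamma_i^2\le2\eta^2$, $\bar\E|e_i|^2\le2\eta^2$ and $\bar\E s_i^2\le1+\eta$. By parity, $(1-|s_i|)_+\le\gamma_i+\gamma_{i-1}$, where $\gamma_0=0$. Thus $\bar\E|s_i^2-1|\le C\eta$. The deviations $\epsilon_i=\big||s_i|-1\big|+|e_i|$ therefore satisfy
\begin{equation}\label{eq:dev}
\bar\E(\epsilon_i+\epsilon_i^2)\le C\eta.
\end{equation}

\emph{Step 4: comparison with a diffusion.} Let $W,W'$ be independent Brownian motions in $\mathbb R$ and $\mathbb R^{d-1}$. Consider $dx=dW$, $d\vartheta=dW'$, $dy=\vartheta\,dW$. The generator is $\mathcal L=\frac12(\mathsf X^2+\Delta_\vartheta)$, where $\mathsf X=\partial_x+\vartheta\cdot\nabla_y$. For a continuous $\psi$ with values in $[0,1]$, let $\Phi_t$ be the expectation of $\psi$ after time $t$, as a function of the starting state. It is continuous and solves $\partial_t\Phi=\mathcal L\Phi$ in the sense of distributions.

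H\"ormander's theorem \cite{Hormander} states that all distributional solutions of $(\mathsf X_0+\sum_{k\ge1}\mathsf X_k^2)\Phi=0$ are smooth if the smooth vector fields $\mathsf X_0,\mathsf X_1,\ldots$ and their iterated brackets span every tangent space. It applies because $[\partial_{\vartheta_k},\mathsf X]=\partial_{y_k}$. By the closed graph theorem, each derivative of $\Phi$ at time $1$ and the origin is bounded independently of $\psi$. The equation is invariant under
\[
(x,y,\vartheta)\mapsto(x+x',\,y+y'+\vartheta'x,\,\vartheta+\vartheta'),\qquad(t,x,y,\vartheta)\mapsto(a^2t,ax,a^2y,a\vartheta).
\]
Give $\mathsf X$ and $\partial_\vartheta$ weight $1$, and $\partial_y$ and $\partial_t$ weight $2$. It follows that any product $D$ of these operators with total weight $k\le4$ satisfies
\begin{equation}\label{eq:deriv}
|D\Phi_t|\le Ct^{-k/2}.
\end{equation}

Put $\mathbf z_i=(x_i,y_i,\vartheta_i)$. We claim that, for $t\ge1$,
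\begin{equation}\label{eq:lind}
|\E\Phi_t(\mathbf z_i)-\E\Phi_{t+1}(\mathbf z_{i-1})|\le Ct^{-3/2}+Ct^{-1}\E(\epsilon_i+\epsilon_i^2).
\end{equation}
By Taylor's formula and (\ref{eq:deriv}), adding $\omega_i$ to $\vartheta$ changes $\Phi_t$ by $\frac12\Delta_\vartheta\Phi_t+O(t^{-3/2})$ on average. Next, let $\varphi(s,e)$ be $\Phi_t(x_{i-1}+s,\,y_{i-1}+\vartheta_is+e,\,\vartheta_i)$ minus its first-order Taylor polynomial at $(0,0)$. The linear term has conditional mean zero at $(s_i,e_i)$. All second derivatives of $\varphi$ are $O(1/t)$. So replacing $(s_i,e_i)$ by the nearer of $(\pm1,0)$ changes $\varphi$ by at most $C(\epsilon_i+\epsilon_i^2)/t$. Moreover, $\varphi(\pm1,0)=\frac12\mathsf X^2\Phi_t(\mathbf z_{i-1})+O(t^{-3/2})$. Finally, $\Phi_{t+1}-\Phi_t=\mathcal L\Phi_t+O(t^{-2})$. This proves (\ref{eq:lind}).

Sum (\ref{eq:lind}) over $i\le n$ with $t=t_0+n-i$, and average over $T/2<n\le T$. By (\ref{eq:dev}), the averaged bound is at most $Ct_0^{-1/2}+C\eta\ln T$. Fix $t_0$ large and $c'$ small. Then some such $n$ satisfies
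\begin{equation}\label{eq:close}
\E\Phi_{t_0}(\mathbf z_n)\le\Phi_{t_0+n}(0)+0.2.
\end{equation}

\emph{Step 5: counting.} For $g\in\Gamma$ with coordinates $(x_g,y_g)$, put $\Upsilon_g=y-y_g-\vartheta(x-x_g)$, and define
\[
E_b=\bigcup_{g\in\Gamma}\{|x-x_g|\le b,\ |\Upsilon_g|\le b\}.
\]
Along the diffusion, $d\Upsilon_g=-(x-x_g)\,dW'$. When it starts at position $g$, the law of $(x-x_g,\Upsilon_g)$ depends on neither $g$ nor the initial $\vartheta$. So for some constant $b$, it lies in $E_b$ at time $t_0$ with probability at least $0.9$. Choose a continuous $\psi$ with $1_{E_b}\le\psi\le1_{E_{2b}}$. Since the strategy stays in $\Gamma$, we have $\Phi_{t_0}(\mathbf z_n)\ge0.9$.

Now start at the origin and run for time $t=t_0+n$. By Brownian scaling, $\min_a\int_0^t(W_u-a)^2du\ge ct^2$ outside an event of probability $0.1$. Given such a path $W$, each $\Upsilon_g$ is Gaussian with covariance at least $ct^2I$. Also, $\Pr(|W_t-x_g|\le2b)\le Ct^{-1/2}$. A union bound gives
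\[
\Phi_t(0)\le0.1+C|\Gamma|\,t^{-1/2}\,t^{-(d-1)}.
\]
Together with (\ref{eq:close}) and $t\ge T/2$, this proves (\ref{eq:count}).
\end{IEEEproof}

\section{A Grid for the Iterative Algorithm}\label{sec:grid}

The lower bound suggests a grid that is coarse along the direction of motion and fine across it. To serve all directions at once, we place a fine lattice on the walls of a coarse one, in log-likelihood coordinates.

Label the letters $0,\ldots,d$. For $z\in\mathbb R^d$, set $z_0=0$, $\mathsf m(z)=\sum_{x=0}^de^{z_x}$ and $p_z(x)=e^{z_x}/\mathsf m(z)$. Let $1/\delta$ be a large integer and $L=\ln(1/\delta)$.

\textbf{Construction of $\Gamma$}
\begin{itemize}
\item For $1\le k\le d$, let $\Lambda_k=\{g\in\delta^2\mathbb Z^d:g_k\in\delta\mathbb Z\}$.
\item Include $p_g$ for each $g$ in $\Lambda=\{g\in\bigcup_k\Lambda_k:\|g\|_\infty\le12L\}$.
\item Apply the same rule on every face of the simplex, and include the point masses.
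\end{itemize}
This grid has at most $CL^d\delta^{-(2d-1)}$ points.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $q$ range over $\prod_{j\ge2}\Gamma_j$. Let $\rho(p,q)$ be the functional of Fact~\ref{fact:least} with node-$1$ exact. Let $u(p,q)$ be the one with node-$1$ restricted to $\Gamma$, extended to all $p$ by $\cav_\Gamma$. We usually suppress $q$. At point masses $u=\rho$, so (\ref{eq:semi}) gives $0\le\rho-u\le\ln(d+1)$. We prove by induction on $d$, starting from the trivial case $d=0$, that
\begin{equation}\label{eq:upper}
\rho-u\le CL^2\delta^2.
\end{equation}
Any grid containing $\Gamma$ achieves at least $u$. The theorem therefore follows on taking $1/\delta=\lfloor c(K/\ln^dK)^{1/(2d-1)}\rfloor$.

If $p(x)\le\delta^4$ for some $x$, split $p$ into $\mathbf e_x$ and a pmf on the opposite face. Concavity of $u$, (\ref{eq:semi}) and the induction hypothesis give
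\begin{equation}\label{eq:edge}
\rho(p)-u(p)\le\varepsilon_0:=h_2(\delta^4)+CL^2\delta^2 .
\end{equation}
For the remaining $p$, we build from $u$ a separately concave majorant of $\rho_0$.

\emph{Step 1: Gaussian messages.} For a matrix $B\succeq0$, let $\xi_B$ be Gaussian with covariance $B$ and mean $-\frac12\operatorname{diag}B$. Its density, when it exists, is $n_B$. The operator $N_B\gamma(z)=\E\gamma(z+\xi_B)$ fixes each $e^{z_x}$. Hence
\[
G_BF(p_z)=\E[\mathsf m(z+\xi_B)F(p_{z+\xi_B})]/\mathsf m(z)
\]
is the expectation of $F$ at a random pmf with mean $p_z$. We have $G_BG_{B'}=G_{B+B'}$. With $v_0=0$, differentiation shows that the generator of $h\mapsto G_{hvv^{\top}}$ is
\begin{equation}\label{eq:gen}
\tfrac12D^2F(p)[a,a],\qquad a(x)=p(x)(v_x-\langle p,v\rangle).
\end{equation}
Every tangent direction $a$ arises from some $v\in\mathbb R^d$. Applied to the entropy, (\ref{eq:gen}) gives $H-G_BH\le\frac12\operatorname{tr}B$.

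Put $\sigma=L\delta$. For a unit vector $v$, choose $k$ with $|v_k|\ge d^{-1/2}$, and let $\Sigma=\sigma^2(vv^{\top}+\delta^2I)$. Every Gaussian density $\gamma$ with covariance at least $\Sigma/4$ satisfies
\begin{equation}\label{eq:poisson}
\Big|\delta^{2d-1}\sum_{g\in\Lambda_k}\gamma(g)-1\Big|\le\delta^4 .
\end{equation}
Indeed, by Poisson summation the left side is at most
\[
\sum_{n\in\mathbb Z^d\setminus\{0\}}\exp\Big(-\tfrac{\pi^2L^2}{2}\Big[\Big(n_kv_k+\delta^{-1}\sum_{j\ne k}n_jv_j\Big)^2+\sum_{j\ne k}n_j^2\Big]\Big).
\]
Summing first over $n_k$ bounds this by $Ce^{-cL^2}$.

\emph{Step 2: representations.} Let $\mathcal T$ consist of the positive multiples of the functions $\exp(\langle\theta,g\rangle-\frac12g^{\top}Qg)$, with $\theta\in\mathbb R^d$ and \emph{precision} $0\preceq Q\preceq\sigma^{-2}I$. A nonnegative measure $\mu$ on $\Lambda$ and a number $b\in[\sigma^2,2]$ \emph{represent} $z$ if
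\begin{equation}\label{eq:rep}
\sum_g\mu(g)\gamma(g)\le N_{bI}\gamma(z)\qquad\text{for all }\gamma\in\mathcal T .
\end{equation}
A representation defines a random $P\in\Gamma$ with mean $p_z$. It equals $p_g$ with probability $\mu(g)\mathsf m(g)/\mathsf m(z)$, and $\mathbf e_x$ with probability $(e^{z_x}-\sum_g\mu(g)e^{g_x})/\mathsf m(z)$. Let $\alpha$ be the probability that $P$ is a point mass. For a large constant $C_1$, define
\begin{equation}\label{eq:ubar}
\bar u(p_z)=\min_{(\mu,b)}\{\E u(P)+C_1(b+\alpha)\},
\end{equation}
where the minimum is over representations of $z$. The zero measure is feasible, the constraints are closed, and $\mu$ has mass at most one. So the minimum exists and is lower semicontinuous in $z$. The constraints do not involve $q$, so $\bar u$ is separately concave in $q$. Also, $\bar u\ge\rho-\ln(d+1)$.

We record two consequences of (\ref{eq:rep}). The test functions $e^{g_x\pm(g_j-z_j)}$ give
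\begin{equation}\label{eq:tail}
\sum_{\|g-z\|_\infty\ge4L}\mu(g)\mathsf m(g)\le C\delta^4\,\mathsf m(z).
\end{equation}
The test functions $g\mapsto n_{\sigma^2I}(z'-g)$ show that $\mu*n_{\sigma^2I}\le n_{(b+\sigma^2)I}(\cdot-z)$. The integral of $\mathsf m$ against the difference of these densities is $\alpha\,\mathsf m(z)$. Since $H\ge G_{\sigma^2I}H$, it follows that
\[
\E H(P)\ge G_{(b+\sigma^2)I}H(p_z)-\alpha\ln(d+1)\ge H(p_z)-db-\alpha\ln(d+1).
\]
By (\ref{eq:semi}), the objective in (\ref{eq:ubar}) is thus at least $\rho(p_z)-\E[\rho(P)-u(P)]+(C_1-d)b$. For large $C_1$, this is at least $\rho(p_z)-\varepsilon_0$ in each of the following cases.
\begin{itemize}
\item[(A)] $b>1$. Use $\rho-u\le\ln(d+1)$.
\item[(B)] $\|z\|_\infty>8L$. By (\ref{eq:tail}), the bound (\ref{eq:edge}) applies to $P$ except with probability $C\delta^4$, and $b\ge\delta^4$.
\item[(C)] $\rho_0(p_z,q)>-\infty$. Then no message is needed for any $p$, so $u=\rho$ on $\Gamma$.
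\end{itemize}

For an upper bound on $\bar u$, put $\kappa=\delta^{2d-1}/(1+\delta^4)$. Take $b=\sigma^2$ and $\mu(g)=\kappa\,n_{\sigma^2I}(g-z)$ on $\Lambda_1\cap\Lambda$. This represents $z$ by (\ref{eq:poisson}), applied with $v$ the first coordinate vector. If $\|z\|_\infty\le8L$, then $\alpha\le C\delta^4$, by (\ref{eq:poisson}) and the estimate (\ref{eq:tail}) for the untruncated measure. Since $u$ is concave,
\begin{equation}\label{eq:init}
\bar u(p_z)\le u(p_z)+C\sigma^2\qquad(\|z\|_\infty\le8L).
\end{equation}

\emph{Step 3: simulating one Gaussian message.} Suppose $\|z\|_\infty\le8L$ and a minimizer $(\mu,b)$ in (\ref{eq:ubar}) has $b\le1$. We claim that, for every unit vector $v$,
\begin{equation}\label{eq:step}
G_{\sigma^2vv^{\top}}\bar u(p_z)\le\bar u(p_z)+C\sigma^2\delta^2 .
\end{equation}
With $k$ and $\Sigma$ as in Step~1, put $b'=b+\sigma^2\delta^2$ and
\[
\mu'(g')=\kappa\sum_g\mu(g)\,n_\Sigma(g'-g),\qquad g'\in\Lambda_k\cap\Lambda.
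\]
Define $P'$ and $\alpha'$ from $\mu'$ and $z$ as above. By (\ref{eq:poisson}), $P'$ is obtained from $P$ by a mean-preserving split, in which the missing mass goes to point masses. So $\E u(P')\le\E u(P)$. Also $\alpha'\le\alpha+C\delta^4$: the lattice sum loses a fraction at most $2\delta^4$, and the test functions used for (\ref{eq:tail}) bound the loss from truncation.

For each value $\xi$ of $\xi_{\sigma^2vv^{\top}}$, let
\[
\chi_\xi(g)=\frac{n_{b'I}(g-z-\xi)}{n_{bI+\Sigma}(g-z)}.
\]
Since $bI+\Sigma=b'I+\sigma^2vv^{\top}$, we have $\E_\xi\chi_\xi=1$. The precision of $\chi_\xi$ is $\sigma^2vv^{\top}/(b'(b'+\sigma^2))$. Hence, for $\gamma\in\mathcal T$, the product $\gamma\chi_\xi$ has precision at most $\sigma^{-2}(I+\frac12vv^{\top})\preceq3\Sigma^{-1}$, and (\ref{eq:poisson}) applies to a multiple of $\gamma\chi_\xi\,n_\Sigma(\cdot-g)$. Furthermore, $N_\Sigma(\gamma\chi_\xi)\in\mathcal T$, because $\sigma^2(I-\frac13vv^{\top})+\Sigma\succeq\sigma^2I$. Therefore
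\[
\sum_{g'}\mu'(g')\chi_\xi(g')\gamma(g')\le\sum_g\mu(g)N_\Sigma(\gamma\chi_\xi)(g)\le N_{bI+\Sigma}(\gamma\chi_\xi)(z)=N_{b'I}\gamma(z+\xi).
\]
So $(\chi_\xi\mu',b')$ represents $z+\xi$. Averaging its objective over $\xi$, with weight $\mathsf m(z+\xi)/\mathsf m(z)$, gives $\E u(P')+C_1(b'+\alpha')$. This proves (\ref{eq:step}).

\emph{Step 4: a concave majorant.} The function $\Psi(p)=\sum_x\ln(1+p(x)/\delta^{17})$ is concave, and $0\le\Psi\le CL$. For a unit vector $v$, the expression (\ref{eq:gen}) with $F=\Psi$ is at most $-c$ on $\|z\|_\infty\le8L+1$. Hence $G_{\sigma^2vv^{\top}}\Psi\le\Psi-c\sigma^2$ on $\|z\|_\infty\le8L$. For a large constant $C_2$, put
\[
F=\min\{\rho,\ \bar u+\varepsilon_0+C_2\delta^2\Psi\}.
\]
Then, throughout the open simplex and for every unit vector $v$,
\begin{equation}\label{eq:super}
G_{\sigma^2vv^{\top}}F\le F .
\end{equation}
Where $F=\rho$, this follows from concavity of $\rho$. Elsewhere, cases (A) and (B) are excluded, so (\ref{eq:step}) applies and the term in $\Psi$ absorbs its error.

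To pass from this one step size to concavity, define the continuous function
\[
w=\min\{G_BF:\ \sigma^2I\preceq B\preceq3\sigma^2I\}.
\]
By (\ref{eq:super}), $w\le F$. Fix $p$, a minimizer $B$, and an orthonormal eigenbasis of $B$. Add $\sigma^2$ to each eigenvalue below $2\sigma^2$. By (\ref{eq:super}), the resulting matrix $B'\succeq2\sigma^2I$ is also a minimizer. For $h\le\sigma^2$ and any unit vector $v$, the matrix $B'-hvv^{\top}$ is feasible, so
\[
w(p)=G_{hvv^{\top}}G_{B'-hvv^{\top}}F(p)\ge G_{hvv^{\top}}w(p).
\]
The smooth functions $G_{h'I}w$ inherit this inequality and are concave by (\ref{eq:gen}). Letting $h'\to0$ shows that $w$ is concave in $p$. It is also separately concave in $q$, because minima and averages preserve that property.

By (\ref{eq:semi}), $w\ge\rho-\frac32d\sigma^2-\max_BG_B(\rho-F)$. The function $\rho-F$ is bounded and, by (B), vanishes for $\|z\|_\infty>8L$. Thus $w+2d\sigma^2\ge\rho$ near the boundary of the simplex. By (C), the same holds wherever $\rho_0>-\infty$. Consequently $\min\{\rho,w+2d\sigma^2\}$, extended by $\rho$ to the boundary, is separately concave and majorizes $\rho_0$. Fact~\ref{fact:least} and (\ref{eq:init}) now give
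\[
\rho\le w+2d\sigma^2\le\bar u+\varepsilon_0+C_2\delta^2\Psi+2d\sigma^2\le u+CL^2\delta^2
\]
for $\|z\|_\infty\le8L$. All other pmfs are covered by (\ref{eq:edge}). This proves (\ref{eq:upper}).
\end{IEEEproof}

\noindent\emph{Example: (Uniform grid)} Let $\Gamma$ consist of the pmfs whose entries are multiples of $\Delta$, as in the experiment of \cite{MI10}, with $1/\Delta$ a multiple of $d+1$. It has $K=\Theta(\Delta^{-d})$ points. Let $\nu_x$ put mass $\Delta/2$ on letter $x$ and spread the rest evenly. Take the sequential problem with $T=1$, weight $1$, and reward $-\min_xD(p\|\nu_x)$. The $\nu_x$ average to the uniform pmf, so $S=0$ there. If $p(x)=k\Delta$ for an integer $k$, then
\[
D(p\|\nu_x)\ge\Delta\left(k\ln(2k)-k+\tfrac12\right)\ge\left(\ln2-\tfrac12\right)\Delta .
\]
By Lemma~\ref{lem:embed}, some instance depending on $\Delta$, with $X_1$ uniform, has error at least $\Delta/6=\Theta(K^{-1/d})$. For every $d\ge1$, the worst-case error of the uniform grid is therefore polynomially larger than that of the grid constructed above.

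\end{document}
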